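# Universality of Linear Recurrences with a Narrow Readout: State–Width Trade-offs and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagonal linear RNN followed by a position-wise MLP is the basic block of state-space models. Orvieto et al. (2024) showed that this block approximates regular causal maps on sequences of length $L$. Their theorem asks for $N\ge P$ states, where $P$ is the dimension of the input set, and for $O(L/\epsilon^2)$ hidden neurons however large $N$ is. We show that additional states can replace neurons. If $m$ neurons suffice at each single timestamp, then $O\big((LP/N+\min\{L,P^2\})\,m\big)$ neurons per output suffice for the whole sequence, for every $N\ge P$. For fixed $P$, this turns $L/\epsilon^2$ into $(1+L/N)/\epsilon^2$, which is independent of the sequence length once $N\ge L$. The targets at different timestamps may be unrelated, the eigenvalues may be real or complex, and no condition number enters. For ReLU readouts with unrestricted weights, we prove that the term $LP/N$ and, on long sequences, the term $P^2$ are both necessary up to logarithms. For generic input spaces, $P^2$ improves to $P$.

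## 1 Introduction

State-space models (SSMs) such as S4 (Gu et al., 2022) and the LRU (Orvieto et al., 2023) mix tokens with a diagonal linear recurrence and apply the same MLP at every position. A target map, however, may ask for a different non-linear computation at each position. This paper studies how wide the MLP must be to carry out all of them.

**Results on SSM expressivity.** Qualitative universality of linear dynamics with non-linear readouts goes back to Boyd and Chua (1985). Wang and Xue (2023) treat stacked SSMs, and Gonon et al. (2023, 2024) give rates for time-invariant targets.

For time-varying targets and a single block, the best guarantee we know is Theorem 2 of Orvieto et al. (2024): $N\ge\dim\mathcal V$ states and $D=O(L/\epsilon^2)$ neurons give error $\epsilon$ on a bounded input set $\mathcal V$. The hidden constant depends on the norms of Vandermonde pseudoinverses. Those authors attribute the factor $L$ to the $L$ maps that the MLP must represent, and suggest temporal smoothness as a way to reduce it.

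**Contributions.** We reduce the factor $L$ with no temporal assumption, and determine how far it can be reduced.

1. In §3 we prove that, for every $N\ge P=\dim\mathcal V$, the whole sequence costs only $O(LP/N+\chi)$ times as many neurons as one timestamp. The number $\chi$ depends only on the input space. It is at most $\min\{L,P^2\}$, and generically at most $P$.
2. In §4 we show that $LP/N$, the generic value $P$ and the worst-case value $P^2$ are optimal for ReLU readouts, up to logarithms.
3. In the same section we show that on unstructured inputs the factor $L$ cannot be removed, whatever the number of states and the activation.

The main construction is proved in the text. Further related work and the remaining proofs are in the appendix.

## 2 Preliminaries

Inputs are sequences $v=(v_1,\dots,v_L)\in\mathcal V\subset\mathbb R^{M\times L}$ of Euclidean norm at most $r$. We write $V=\operatorname{span}\mathcal V$, $P=\dim V\ge1$ and $[L]=\{1,\dots,L\}$.

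**Definition 1 (Causal map).** A causal map is a list $T=(T_k)_{k\in[L]}$ of functions $T_k:\mathbb R^{M\times k}\to\mathbb R^S$. Its output at time $k$ is $T_k(v_{1:k})$, with coordinates $T_{k,s}(v_{1:k})$.

**Definition 2 (Linear RNN + MLP).** A model with $N$ states and $D\ge1$ neurons computes
$$x_k=\Lambda x_{k-1}+Bv_k+\beta,\qquad x_0=0,\qquad \hat y_k=c_0+\sum_{i=1}^Dc_i\,\sigma(\ell_i(x_k)).$$
The matrix $\Lambda$ is diagonal, $x_k$ lies in $\mathbb R^N$ or $\mathbb C^N\cong\mathbb R^{2N}$, the $\ell_i$ are real affine functions, and $c_i\in\mathbb R^S$. The error of the model is $\sup_{v\in\mathcal V}\max_k\|\hat y_k-T_k(v_{1:k})\|_\infty$.

This is the architecture of Orvieto et al. (2024), with the affine token embedding merged into $B$ and $\beta$. Unless stated otherwise, $\sigma$ is the ReLU or a continuous sigmoidal function, meaning that $\sigma(-\infty)=0$ and $\sigma(+\infty)=1$.

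**MLPs at one timestamp.** We measure the cost of a sequence in units of the cost of one step.

**Definition 3 (Single-step width).** $T$ has single-step width $m\ge1$ at accuracy $\epsilon$ if there are $\gamma>0$ and networks
$$g_{k,s}(v_{1:k})=\kappa_{k,s}+\gamma\sum_i\pm\,\sigma\big(\ell_{k,s,i}(v_{1:k})\big),$$
each with at most $m$ neurons, such that $\sup_{\mathcal V}|g_{k,s}-T_{k,s}|<\epsilon$ for all $k,s$.

For the ReLU, the common weight $\gamma$ is no restriction, by homogeneity.

**Definition 4 (Barron constants).** A real function $f$ has $j$-th Barron constant at most $C_j$ if $f(x)=\int e^{i\langle\omega,x\rangle}F(d\omega)$ for a finite complex measure $F$ with $\int\|\omega\|^j|F|(d\omega)\le C_j$. We say the same of $T$ if this holds for every $T_{k,s}$.

**Proposition 1 (Single timestamp).** *Let $\rho=rC_1/\epsilon\ge1$. Then $T$ has single-step width $O(\rho^2\min\{P,\rho\})$, with a constant depending only on $\sigma$. For the ReLU, it also has single-step width $O((1+r^2C_2/\epsilon)^2)$.*

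These are sampling bounds in the style of Barron (1992, 1993), Caragea et al. (2023) and Klusowski and Barron (2018). Appendix B.1 proves them in the form we need.

## 3 Universality Result

Encode the history of $v$ at time $k$ as the vector polynomial
$$h_k(v)(z)=\sum_{j=0}^{k-1}v_{k-j}\,z^j\in\mathbb R[z]^M,\qquad\text{and let}\qquad E_k=h_k(V).$$
Call $K\subseteq[L]$ *independent* if the sum $\sum_{k\in K}E_k$ is direct. The *overlap number* $\chi$ of $V$ is the least number of independent sets that partition $[L]$.

**Theorem 1 (Universality with a state–width trade-off).** *Let $T$ have single-step width $m$ at accuracy $\epsilon$. For every $N\ge P$, over $\mathbb R$ or over $\mathbb C$, there is a model with $N$ states, error at most $\epsilon$, and*
$$D\le24\,S\Big(\frac{LP}{N}+\chi\Big)m .$$
*Moreover, $\chi\le\min\{L,P^2\}$ for every $V$, and $\chi\le\lceil P/M\rceil$ for almost every $P$-dimensional $V$. In particular, if $\rho=rC_1/\epsilon\ge1$, it suffices to take*
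$$D=O\Big(S\Big(\frac{LP}{N}+\min\{L,P^2\}\Big)\rho^2\min\{P,\rho\}\Big).$$

The proof has two steps.

- A memory of $qP$ states stores the histories at $q$ independent timestamps in linearly independent subspaces (§3.1).
- One neuron can then compute a different affine function at each of these timestamps. A clock of $2q$ states silences it at all other times (§3.2).

**Remark 1.**

- For fixed $P,S,r,C_1$, the bound is $D=O((1+L/N)/\epsilon^2)$. At fixed accuracy, both layers can therefore have width $O(\sqrt L)$. Alternatively, the MLP can have width independent of $L$.
- The eigenvalues can be taken strictly inside the unit disk. For $N\ge P+2$, the RNN does not depend on $T$.
- A real model needs $N\ge P$. Otherwise some unit vector of $V$ has the same final state as $0$, so $T_L(v)=e^{-\|v\|^2}$ cannot be approximated arbitrarily well on the unit ball of $V$.

### 3.1 Linear RNNs can keep timestamps apart

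#### 3.1.1 Main idea

A neuron applies the same linear filter at every time. If the histories at different times lie in independent subspaces, its action on each of them can still be chosen separately. On a low-dimensional input space, most pairs of timestamps are of this kind.

**Lemma 1 (Overlap).** *We have $\chi\le\min\{L,\binom P2+1\}$. If the first $t$ tokens determine each element of $V$, then $\chi\le t$.*

*Proof.* Singletons are independent, so $\chi\le L$.

Let $A$ be the set of times at which some $v\in V$ has its first non-zero token. Sequences with different starting times are linearly independent, so $|A|\le P$. Every non-zero element of $E_k$ has its degree in $k-A$.

Suppose that no two distinct elements of $K$ differ by an element of $A-A$. Then non-zero polynomials from different spaces $E_k$, $k\in K$, have different degrees, so $K$ is independent.

The set $A-A$ has at most $\binom P2$ positive elements. Colouring $1,2,\dots,L$ greedily therefore gives at most $\binom P2+1$ such classes. If the first $t$ tokens determine $v$, then $A\subseteq[t]$, and we can use the residue classes modulo $t$. ∎

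Almost every $V$ satisfies the last hypothesis with $t=\lceil P/M\rceil$. It holds with $t=P$ for the solutions of a scalar linear recurrence of order $P$, such as polynomials or sums of sinusoids of given frequencies.

#### 3.1.2 Random recurrences preserve independence

Draw $\lambda_1,\dots,\lambda_n$ independently from an atomless distribution, for example on $(0,1)$ or on a complex ring. Draw the rows $b_1,\dots,b_n$ of $B$ independently from $\mathcal N(0,I_M)$. With $\beta=0$, the state is
$$x_k=\Gamma h_k(v),\qquad\text{where}\qquad\Gamma h=\big(b_j^\top h(\lambda_j)\big)_{j\in[n]}.$$

**Lemma 2 (Memory).** *For every fixed subspace $F\subset\mathbb R[z]^M$ of dimension at most $n$, the map $\Gamma$ is almost surely injective on $F$.*

*Proof.* Condition on the first $j-1$ coordinates of $\Gamma$, and suppose that their common kernel in $F$ contains some $h\ne0$. Almost surely $h(\lambda_j)\ne0$, and then almost surely $b_j^\top h(\lambda_j)\ne0$. So each coordinate lowers the dimension of the kernel until the kernel is trivial. ∎

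#### 3.1.3 Comparison with the earlier guarantee

Orvieto et al. (2024) state their width $O(L/\epsilon^2)$ informally. Their proof merges the $L$ targets into one function of the state and bounds its Barron constant by a sum of $L$ terms, each involving the norm of a reconstruction map. The resulting width is quadratic in this sum and in the radius of the state, which includes a counter running up to $L$. We instead approximate each target in input coordinates, and absorb the reconstruction maps into the first layer afterwards. Their norms then have no effect on the width.

That proof also uses the single-step estimate $m=O(\rho^2)$ for uniform error, whereas Barron (1993) establishes it for mean-square error. We do not rely on the uniform version, which explains the factor $\min\{P,\rho\}$. The comparison is the same for either choice of $m$: the multiplier in Theorem 1 is at most $48SL$, and it falls to $O(S\chi)$ as $N$ grows.

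### 3.2 MLP construction

Assume first that $N\ge P+2$, and put
$$q=\lfloor N/(P+2)\rfloor\ge N/(6P).$$
Cut the $\chi$ independent classes into *groups* of at most $q$ timestamps. There are at most $L/q+\chi$ groups.

Use $N-2q\ge qP$ states as a memory. By Lemma 2, we may assume that $\Gamma$ is injective on $\bigoplus_{k\in K}E_k$ for every group $K$.

The other $2q$ states form a clock and ignore the input. The $j$-th has eigenvalue $2^{-j}$ and bias $1-2^{-j}$, so its value at time $k$ is $1-t_k^j$, where $t_k=2^{-k}$. Hence every polynomial in $t_k$ of degree at most $2q$ is an affine function of the state.

**Step 1: one neuron, many timestamps.**

**Lemma 3 (Sharing).** *Let $K$ be a group, let $\tau>0$, and for each $k\in K$ let $\ell_k$ be an affine function of $v_{1:k}$. There is an affine function $\ell$ of the state such that, for all $v\in\mathcal V$,*
$$\ell(x_k)=\ell_k(v_{1:k})\quad(k\in K),\qquad\ell(x_k)\le-\tau\quad(k\notin K).$$

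*Proof.* The linear part of $\ell_k$ is a linear functional on $E_k$. Together these functionals define one on $\bigoplus_{k\in K}E_k$. By injectivity, it has the form $h\mapsto\langle a,\Gamma h\rangle$. Let $p$ be a polynomial of degree less than $q$ with $p(t_k)=\ell_k(0)$ for all $k\in K$. Set
$$\ell(x_k)=\langle a,\Gamma h_k(v)\rangle+p(t_k)-H\prod_{j\in K}(t_k-t_j)^2 .$$
The product is zero for $k\in K$ and positive for $k\notin K$. The other terms are bounded on $\mathcal V$, so a large $H$ gives the claim. ∎

The squared product is the classical certificate that the moment curve is neighborly (Gale, 1963).

**Step 2: all timestamps.**

*Proof of Theorem 1.* The bounds on $\chi$ follow from Lemma 1, and the last assertion follows from the first and Proposition 1. It remains to build the model.

*Case $N\ge P+2$.* Fix $\gamma'>\max_{k,s}|\kappa_{k,s}|$. For each group $K$ and output $s$, allocate $m$ neurons with outer weight $\gamma$, another $m$ with outer weight $-\gamma$, and two with outer weights $\pm\gamma'$.

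At each time $k\in K$, prescribe their pre-activations as follows.

- Give each pre-activation of $g_{k,s}$ to its own neuron of the matching sign, and give the constant $-\tau$ to the unused neurons.
- Give the last two neurons constants $b,b'$ with $\gamma'(\sigma(b)-\sigma(b'))=\kappa_{k,s}$. These exist because the range of $\sigma$ contains $(0,1)$.

Lemma 3 realizes these prescriptions, with pre-activations at most $-\tau$ outside $K$. As $\tau\to\infty$, output $s$ at time $k$ converges to $g_{k,s}$ uniformly on $\mathcal V$. So the error is at most $\epsilon$ for large $\tau$, and
$$D\le(2m+2)S(L/q+\chi)\le24S(LP/N+\chi)m .$$

*Case $N\in\{P,P+1\}$.* There is no room for a separate clock. Use all $N$ states as a memory, with $\Gamma$ injective on each $E_k$, and take $\beta=\tau e_1$. Then
$$x_k=\Gamma h_k(v)+\tau p_k,\qquad p_k=(1+\lambda_1+\dots+\lambda_1^{k-1})e_1,$$
and the $p_k$ are almost surely distinct.

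For sigmoidal $\sigma$, put $\bar\sigma=\sigma$. For the ReLU, put $\bar\sigma(t)=\sigma(t)-\sigma(t-H)$, with $H>0$ above all pre-activations of the $g_{k,s}$ on $\mathcal V$. In both cases, using $\bar\sigma$ leaves the $g_{k,s}$ unchanged on $\mathcal V$, and $\bar\sigma$ has distinct finite limits at $\pm\infty$.

Write each pre-activation of $g_{k,s}$ as $\langle a,\Gamma h_k(v)\rangle+b$. Perturb $a$ so that $\langle a,p_j-p_k\rangle\ne0$ for all $j\ne k$, keeping the error below $\epsilon$. The unit $\bar\sigma(\langle a,x-\tau p_k\rangle+b)$ has the intended value at time $k$. At every other time it converges uniformly to a constant as $\tau\to\infty$. In the limit, these units together produce the desired outputs, up to an offset that depends only on time.

To cancel the offset, choose $a_0$ such that the numbers $\langle a_0,p_k\rangle$ are distinct. Put one threshold $\theta$ in each of the $L-1$ gaps between them. The units $\bar\sigma(\langle a_0,x\rangle-\tau\theta)$ converge to step functions of time which, together with the constants, span all functions on $[L]$. Suitable outer weights therefore remove the offset. A large $\tau$ gives error at most $\epsilon$, with
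$$D\le2(SmL+L)\le8SmLP/N.\qquad∎$$

## 4 Optimality and Discussion

Let $M=S=1$. Call a problem $(\mathcal V,T)$ *normalized* if $\mathcal V$ is the unit ball of a $P$-dimensional subspace and $T$ has Barron constants $C_1,C_2\le1$. For such problems, ReLU readouts and $\epsilon\le1$, Theorem 1 and Proposition 1 give
$$D=O\big((LP/N+\chi)\,\epsilon^{-2}\big)\tag{1}$$
with an absolute constant. The following lower bounds allow real or complex models with weights of any size.

**Theorem 2 (Lower bounds).** *There is an absolute constant $c>0$ such that the following hold for $0<\epsilon\le c$.*

*(a) Let $8\log_2(1/\epsilon)\le P\le L$ and $N\ge1$. There is a normalized problem with $\chi\le P$ on which every ReLU model with $N$ states and error at most $\epsilon$ has*
$$D\ge c\,\frac{LP/N+P}{\epsilon^2\log^7(L/\epsilon)} .$$

*In (b) and (c), assume $\log(P/\epsilon)\le cP$ and $\epsilon\log^3(P/\epsilon)\le c$.*

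*(b) For all $L$ large enough in terms of $P$ and $\epsilon$, there is a normalized problem on which every ReLU model with error at most $\epsilon$, whatever its number of states, has*
$$D\ge c\,\frac{P^2}{\epsilon^2\log^{11}(P/\epsilon)} .$$

*(c) For $P=L$, there is a normalized problem on which every model with error at most $\epsilon$, with any continuous activation and any number of states, has*
$$D\ge c\,\frac{L}{\epsilon^2\log^{10}(L/\epsilon)} .$$

The proofs are in Appendices B.2 and B.3.

**The trade-off is tight.** In the stated ranges and up to logarithms, (1) and Theorem 2 determine the worst-case ReLU width for normalized problems with $N\ge P$. It is $(LP/N+P^2)/\epsilon^2$ on long sequences, and $(LP/N+P)/\epsilon^2$ among input spaces with $\chi\le P$. Part (a) also shows that extra states reduce the number of neurons but not the number $ND$ of first-layer weights.

**Why $P^2$ appears.** A set of $P$ integers can have about $P^2$ differences. In (b), the input space is spanned by $P$ translates of one slowly varying bump, placed so that the history spaces at nearly $P^2$ consecutive times intersect pairwise. All these intersections nearly contain one fixed subspace. Each neuron is then confined to essentially one direction in that subspace for the whole period, and sharing fails.

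## 5 Conclusion

The width of a position-wise readout depends on how well the recurrence can separate the histories at different times. On a $P$-dimensional input space, $N$ states bring the cost of $L$ unrelated targets down to that of $O(LP/N+\min\{L,P^2\})$ targets.

**Limitations and future work.** Our results concern width in exact arithmetic. The weights we construct can be very large, so the numerical advantages of complex eigenvalues remain relevant.

Three gaps remain. With only a first Barron constant, the upper and lower bounds differ by the single-step factor $\min\{P,\rho\}$. Theorem 2(a) and (b) are proved for the ReLU only. Finally, the threshold on $L$ in (b) comes from a compactness argument, and we do not know whether $L$ of order $P^2$ is enough.

# Appendix

## A Related Works

**Resources of recurrent models.** Song et al. (2023) obtain widths independent of the sequence length, using non-linear RNNs of unrestricted depth. Ran-Milo et al. (2024) separate real from complex SSMs on linear targets. Song (2026) finds the number of states needed for linear forecasting with algebraically decaying memory. These results do not bound the width of a shallow readout for time-varying targets.

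**Reusing neurons.** Memorization constructions let one neuron serve many data points (Baum, 1988; Bubeck et al., 2020), and Yun et al. (2019) saturate it on the remaining points. Lemma 3 applies this idea to whole subspaces. Their independence cannot be assumed here, since they are shifts of one another, and this is what the overlap number measures. Selecting a task through biases is studied by Williams et al. (2024).

**Lower-bound tools.** Sign counting for ridge approximation appears in Maiorov (1999). The maximum-volume basis in Lemma 4 is the barycentric spanner of Awerbuch and Kleinberg (2004). The use of polynomial projections on a product domain in Lemma 6 is related to Daniely (2017).

## B Expressivity Proofs

We write $\mathbb B_t$ for the Euclidean ball of radius $t$ about the origin.

### B.1 Proof of Proposition 1

We use two standard bounds on the expected uniform deviation of an average of $n$ independent samples from its mean.

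- For a class of indicators of VC dimension $d$, it is $O(\sqrt{d/n})$ (Vershynin, 2018, §8.3).
- For $x\mapsto\psi(\langle u,x\rangle)$ on $\mathbb B_1$, where $(\psi,u)$ is random, $\|u\|=1$, and $\psi$ is 1-Lipschitz with $\psi(0)=0$, it is at most $4/\sqrt n$. This follows from symmetrization and contraction (Ledoux and Talagrand, 1991, Thm. 4.12).

Rescale so that $r=1$. Fix $f=T_{k,s}$ and write $F=e^{i\theta}|F|$. Draw $\omega$ from $\|\omega\|\,|F|(d\omega)/C_1$, and set
$$u=\omega/\|\omega\|,\qquad\psi(z)=\big(\cos(\|\omega\|z+\theta)-\cos\theta\big)/\|\omega\|.$$
With any remaining probability, take $\psi=0$. Then $f(x)=f(0)+C_1\mathbb E\,\psi(\langle u,x\rangle)$.

For the first claim we may assume that $\sigma$ is sigmoidal, since a difference of two ReLUs is. Put $K=1+\sup|\sigma|$. For every $h>0$ and all large $\alpha$,
$$|\sigma(\alpha z)-\mathbf 1[z>0]|\le h+K\,\mathbf 1[|z|\le h]\qquad(z\in\mathbb R).\tag{2}$$

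*Width $O(P\rho^2)$.* Let $t$ be uniform on $[-1,1]$, independent of $(\psi,u)$, and let $\eta=\pm1$ have conditional mean $\psi'(t)$. On $\mathbb B_1$,
$$f(x)=\text{const}+2C_1\,\mathbb E\,\eta\,\mathbf 1[\langle u,x\rangle>t].$$
The prefixes $x$ lie in a subspace of dimension at most $P$. By the VC bound, some $n$ samples estimate both this expectation and $\Pr(|\langle u,x\rangle-t|\le h)\le h$ uniformly within $O(\sqrt{P/n})$. Apply (2) with $h=\sqrt{P/n}$. The resulting network has $\gamma=2C_1/n$ and error $O(KC_1\sqrt{P/n})$.

*Width $O(\rho^3)$.* Choose $n$ samples of $(\psi,u)$ giving error at most $4C_1/\sqrt n$, and put $h=1/\sqrt n$. Each $\psi$ is within $2h$ of a staircase with jumps $\pm h$ on a grid of mesh $h$: start at $\psi(-1)$ and always jump towards $\psi$. By (2), replacing the jumps by sigmoids changes the staircase by $O(Kh)$. The resulting network has $O(n^{3/2})$ neurons, $\gamma=C_1h/n$, and error $O(KC_1/\sqrt n)$.

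*Second moment.* For the ReLU and $|z|\le1$,
$$\psi(z)-\psi'(0)z=\int_0^1\big[\psi''(t)\sigma(z-t)+\psi''(-t)\sigma(-z-t)\big]dt .$$
Since $|\psi''|\le\|\omega\|$, sampling $\omega$ with weight $\|\omega\|^2$ writes $f$ as an affine function plus $2C_2\,\mathbb E\,\eta\,\sigma(\langle u,x\rangle-t)$, with $\|u\|=1$, $|\eta|\le1$ and $t\in[0,1]$. Contraction gives error at most $8C_2/\sqrt n$ with $n$ neurons. The affine part needs two more. ∎

### B.2 Proof of Theorem 2(a)

We use Warren's theorem in the following form: $Z$ real polynomials of degree at most $\Delta$ in $p$ variables take at most $(8e\Delta Z)^p$ sign patterns in $\{-,0,+\}^Z$ (Warren, 1968; Goldberg and Jerrum, 1995). Testing a network on a net of the ball would take exponentially many points and lose a factor $P$. We therefore choose the test points after locating the neurons.

**Lemma 4 (Counting).** *Let $\epsilon\le1/4$. For $\theta\in\mathbb R^p$ and $k\in[L]$, let*
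$$g_{\theta,k}=c_0+\sum_{i=1}^Dc_i\operatorname{ReLU}(\ell_{ik})$$
*be a network on $\mathbb R^n$ whose weights and biases are polynomials in $\theta$ of degree at most $\Delta$. Let $\mathcal F$ be a family of tuples $(f_k)_{k\in[L]}$ of 1-Lipschitz functions bounded by $1$. Assume that:*

- *any two tuples differ by more than $5\epsilon$ at some $k$ and some point of $\mathbb B_{3/4}$;*
- *each tuple is within $\epsilon$ of some $(g_{\theta,k})_k$ on $\mathbb B_1$.*

*Then $\log|\mathcal F|=O(p\log(\Delta LDn/\epsilon))$.*

*Proof.* We attach two sign patterns to each $\theta$.

*First pattern.* Let $J=\lceil8n^3D/\epsilon\rceil$ and $\eta=(n+1)/J\le\epsilon/(4n^2D)$. For the coefficient vector $w\in\mathbb R^{n+1}$ of each $\ell_{ik}$, record the signs of $Jw_a-jw_b$ for all coordinates $a,b$ and integers $|j|\le J$. These signs determine whether $w=0$. If $w\neq0$, they confine each coordinate of $w/\|w\|_\infty$ to an interval of length $1/J$.

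Fix a first pattern and one parameter realizing it. Let $\tilde\ell_{ik}$ be its non-zero affine functions, normalized by $\|w\|_\infty=1$. Call $x\in\mathbb B_1$ *$k$-clear* if $|\tilde\ell_{ik}(x)|>\eta$ for all these $i$. At such a point, the signs of the $\ell_{ik}(x)$ are the same for all $\theta$ with this pattern.

Every $x_0\in\mathbb B_{3/4}$ is within $\epsilon$ of a $k$-clear point. To see this, draw $x$ uniformly from $x_0+[-\epsilon/n,\epsilon/n]^n$. If all linear coefficients of $\tilde\ell_{ik}$ have modulus below $1/(2n)$, its constant term is $\pm1$, and $|\tilde\ell_{ik}(x)|\ge1/2>\eta$. Otherwise $\Pr(|\tilde\ell_{ik}(x)|\le\eta)\le2n^2\eta/\epsilon\le1/(2D)$. A union bound gives the claim.

*Second pattern.* On $k$-clear points we can write $g_{\theta,k}(x)=\langle G_k(\theta),\Phi_k(x)\rangle$. Here $G_k$ is polynomial of degree at most $2\Delta$, and
$$\Phi_k(x)=\big(1,\ (\mathbf 1[\ell_{ik}(x)>0]\,(x,1))_{i\le D}\big)\in\mathbb R^Q,\qquad Q=1+D(n+1),$$
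depends on $\theta$ only through the first pattern.

Choose $k$-clear points $x_{k,j}$ whose vectors $\Phi_k(x_{k,j})$ form a basis of the span of all these vectors, with volume at least half the supremum over such bases. By Cramer's rule, every $\Phi_k(x)$ with $x$ clear has coefficients of modulus at most $2$ in this basis.

Let $J'=\lceil2Q/\epsilon\rceil$. Record the signs of $\langle G_k(\theta),\Phi_k(x_{k,j})\rangle-l/J'$ for all $k,j$ and integers $|l|\le2J'$.

*Conclusion.* Suppose that $\theta,\theta'$ approximate two tuples of $\mathcal F$ and share both patterns. Their values at the $x_{k,j}$ lie in $[-2,2]$, so they differ by at most $1/J'$. The networks then differ by at most $2Q/J'\le\epsilon$ at all clear points. The tuples differ by at most $3\epsilon$ there, and hence by at most $5\epsilon$ on $\mathbb B_{3/4}$. So the tuples coincide.

Each pattern involves a number of polynomials that is polynomial in $LDn/\epsilon$. Two applications of Warren's theorem finish the proof. ∎

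**Lemma 5 (Packing).** *Let $d\ge2$, $n'\ge1$ and $m=2^d$. There are at least $e^{mn'/8}$ functions on $\mathbb R^{d+n'}$, bounded by $1$ and with $C_1,C_2\le1$, any two of which differ by at least $1/(256d^3\sqrt m)$ somewhere in $\mathbb B_{3/4}$.*

*Proof.* For $U=(u_j)_{j\in\{0,1\}^d}$ with $u_j\in\{\pm1/\sqrt{n'}\}^{n'}$, put
$$f_U(y,z)=\frac1{64d^2m}\sum_j\cos\big(2\pi\sqrt d\,\langle j,y\rangle\big)\sin\langle u_j,z\rangle .$$
All frequencies have norm at most $8d$, so $|f_U|,C_1,C_2\le1$.

By greedy selection and Hoeffding's inequality, there are at least $e^{mn'/8}$ arrays $U$ that pairwise differ in at least a quarter of their entries. Any two of them satisfy $\sum_j\|u_j-u_j'\|^2\ge m$. By Parseval's identity on $\{0,1\}^d$, there is $a\in\{0,1\}^d$ such that $w=\sum_j(-1)^{\langle j,a\rangle}(u_j-u_j')$ has norm at least $\sqrt m$. Define
$$H(t)=64d^2m\,(f_U-f_{U'})\Big(\frac a{2\sqrt d},\frac{tw}{\|w\|}\Big),\qquad|t|\le\tfrac12 .$$
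The argument lies in $\mathbb B_{3/4}$. We have $H'(0)=\|w\|\ge\sqrt m$, and all derivatives of $H$ are bounded by $2m$.

The Taylor polynomial $p$ of degree $d$ is therefore within $1/(d+1)!$ of $H$. Bernstein's inequality gives $|p'(0)|\le2d\max_{|t|\le1/2}|p(t)|$. Hence
$$\max|H|\ge\frac{\sqrt m}{2d}-\frac1{(d+1)!}\ge\frac{\sqrt m}{4d}.\qquad∎$$

*Proof of Theorem 2(a).* Let $V$ consist of the sequences supported on the first $P$ tokens, so that $\chi\le P$. Take the largest $d$ with $256d^32^{d/2}\le1/(6\epsilon)$. Then
$$2\le d\le2\log_2(1/\epsilon)\le P/4,\qquad m=2^d=\Omega\big(\epsilon^{-2}\log^{-6}(1/\epsilon)\big).$$
Put $n=\lceil P/2\rceil$ and $n'=n-d\ge P/4$.

For each $k\ge n$, let $T_k$ be any function from Lemma 5, applied to the first $n$ tokens. Let $T_k=0$ for $k<n$. This defines a family $\mathcal F$ with $\log|\mathcal F|\ge LPm/64$. Suppose that every member has a model with $N$ states, at most $D$ neurons and error at most $\epsilon$.

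Restrict these models to inputs supported on the first $n$ tokens and to times $k\ge n$. They can be parametrized in two ways.

- Their own weights give at most $11ND$ real parameters, with $\Delta=L+1$.
- Every pre-activation has the form
$$\sum_{j\ge0}w_i(j)\,v_{k-j}+b_{ik}.\tag{3}$$
Treating $w_i(j)$, $b_{ik}$ and $c_i$ as free gives at most $4LD$ parameters, with $\Delta=1$.

Lemma 4 now yields $LPm=O(D\min\{N,L\}\log(LD/\epsilon))$. We may assume $D\le L^2/\epsilon^2$, since otherwise there is nothing to prove. The claim follows from $LP/\min\{N,L\}\ge\frac12(LP/N+P)$. ∎

### B.3 Proof of Theorem 2(b) and (c)

Both parts rest on a bound for networks whose directions are shared between targets, while everything else may change.

**Lemma 6 (Shared directions).** *There is an absolute constant $c'>0$ with the following property. Let $d\ge2$, $\epsilon d^3\le c'$ and $1\le W\le2^d\epsilon^2$. Then there are $f_1,\dots,f_W:\mathbb R^{2d}\to\mathbb R$ with $C_1,C_2\le1$ for which the following holds. Suppose that*
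$$g_s=\sum_{i=0}^D\psi_{is}(\langle u_i,\cdot\rangle)\,\ell_{is}\qquad(s\in[W]),$$
*with $\psi_{is}$ locally bounded Borel and $\ell_{is}$ affine. If $|g_s-f_s|\le\epsilon$ almost everywhere on $\mathbb B_{3/4}$ for every $s$, then $D+1\ge c'W\epsilon^{-2}d^{-10}$.*

*Proof.* We view the functions as integral kernels and compare ranks after a polynomial projection. Put
$$R=60d^{3/2},\qquad t=\lceil2R\rceil,\qquad m=\lfloor1/(256R^4\epsilon^2)\rfloor.$$
For small $c'$ we have $m\ge1$, and also $Wm\le2^d$.

*Nearly orthogonal cosines.* Let $\nu$ be $\mathcal N(0,I_d/(64d))$ conditioned on $\mathbb B_{1/2}$. The discarded event has probability at most $2^{d/2}e^{-4d}\le e^{-3d}$. Therefore $|\int\cos\langle\xi,y\rangle\,d\nu|\le3e^{-3d}$ whenever $\|\xi\|\ge20d$.

Let $\Omega=\{20d,40d\}^d$. The Gram matrix of the functions $\cos\langle\omega,\cdot\rangle$, $\omega\in\Omega$, in $L^2(\nu)$ is entrywise within $3e^{-3d}$ of $\frac12I$. By Gershgorin's theorem, its eigenvalues are at least $1/4$.

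Let $\Pi_t$ be the orthogonal projection in $L^2(\nu)$ onto polynomials of degree at most $t$. By Taylor's theorem, it moves each of these cosines by at most $(R/2)^{t+1}/(t+1)!\le(e/4)^{t+1}\le e^{-40d}$. So the projected system has least singular value at least $\frac12-2^{d/2}e^{-40d}\ge\frac14$.

*The targets have high rank.* Choose disjoint sets $\Omega_1,\dots,\Omega_W\subset\Omega$ of size $m$, and put
$$f_s(y,y')=\frac1{mR^2}\sum_{\omega\in\Omega_s}\cos\langle\omega,y\rangle\cos\langle\omega,y'\rangle .$$
The frequencies have norm at most $R$, so $C_1,C_2\le1$. Define $\mathsf F:L^2(\nu)^W\to L^2(\nu)$ by
$$\mathsf F(\varphi_1,\dots,\varphi_W)=\sum_s\int f_s(\cdot,y')\varphi_s(y')\,d\nu(y'),$$
and define $\mathsf G$ in the same way from the $g_s$. By the previous step, $\Pi_t\mathsf F$ has $Wm$ singular values of size at least $1/(8mR^2)$. The measure $\nu\otimes\nu$ is absolutely continuous and supported in $\mathbb B_{3/4}$, so $\|\mathsf F-\mathsf G\|_{\rm HS}^2\le W\epsilon^2$.

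If $\Pi_t\mathsf G$ had rank at most $Wm/2$, the Eckart–Young theorem would give $W\epsilon^2\ge W/(128mR^4)$. This contradicts the choice of $m$. Hence $\operatorname{rank}\Pi_t\mathsf G>Wm/2$.

*Each direction contributes little rank.* For fixed $y'$, the $i$-th term of $g_s$ has the form $\psi(\langle u,y\rangle)\ell(y)$, where $u$ is the first half of $u_i$. Testing against polynomials of degree at most $t$ shows that
$$\Pi_t\big(\psi(\langle u,\cdot\rangle)\,\ell\big)=\Pi_t\big(\ell\cdot\Pi_{t+1}\psi(\langle u,\cdot\rangle)\big).$$
Since $\nu$ is orthogonally invariant, $\Pi_{t+1}\psi(\langle u,\cdot\rangle)$ is invariant under all orthogonal maps fixing $u$. It is therefore a polynomial in $\langle u,y\rangle$ and $\|y\|^2$, and lies in a space of dimension at most $(t+2)^2$ that depends only on $u$. Thus
$$Wm/2<\operatorname{rank}\Pi_t\mathsf G\le(D+1)(d+1)(t+2)^2 .$$
As $t=O(d^{3/2})$ and $m$ is of order $\epsilon^{-2}d^{-6}$, the lemma follows. ∎

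From now on, let $d=\lceil2\log_2(P/\epsilon)\rceil$ and $n=2d$. For small $c$, the hypotheses of Theorem 2 give $P\ge4n$, and Lemma 6 applies to every $W\le P^2$.

*Proof of Theorem 2(c).* Take $W=L-n+1\ge L/2$. For $k\ge n$ put $T_k(v_{1:k})=f_{k-n+1}(v_{k-n+1},\dots,v_k)$, and put $T_k=0$ otherwise. At time $k$, restrict to inputs supported on these $n$ tokens. By (3), the direction of each neuron is then independent of $k$. Lemma 6 applies, with the output bias as the term $i=0$. ∎

*Proof of Theorem 2(b).*

*Step 1: a set with many differences.* Put $h=\lfloor P/2\rfloor$, $J=\lfloor P/(2n)\rfloor-1$ and $W=Jh$, so that $P^2/(24n)\le W\le P^2$. The set
$$\{0,\dots,h+n-1\}\cup\{jh+i:1\le j\le J,\ 0\le i<n\}$$
has at most $P$ elements. Enlarge it to a set $A$ of exactly $P$ non-negative integers. For $0\le l\le W$, the $n$ numbers $\lceil l/h\rceil h+i$, $0\le i<n$, belong to both $A$ and $A+l$. Hence
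$$|(A-s)\cap(A-s')|\ge n\qquad(s,s'\in[W]).\tag{4}$$

*Step 2: the input space.* Fix a non-zero $\phi\in C_c^\infty(0,1)$. For small $\delta>0$ and $b\in\mathbb Z$, define the sequence $\phi_b(t)=\sqrt\delta\,\phi(\delta(t-b))$, $t\in\mathbb Z$. Let $V=\operatorname{span}\{\phi_b:b\in A\}$. Translates of a non-zero finitely supported sequence are independent, so $\dim V=P$. The elements of $V$ are supported in $[1,k_0]$, where $k_0=\max A+\lceil1/\delta\rceil$.

Let $(Zv)(t)=v(t+1)$, and put $V_s=Z^sV=\operatorname{span}\{\phi_b:b\in A-s\}$. Below, $\delta\to0$, and implied constants may depend on $P$, $\epsilon$ and $\phi$.

We claim that there are a linear isometry $I:\mathbb R^n\to\ell^2(\mathbb Z)$ and linear maps
$$I_{ss'}:\mathbb R^n\to V_s\cap V_{s'}\qquad\text{with}\qquad\|I_{ss'}-I\|=O(\delta).\tag{5}$$
Take $b_0<\dots<b_{n-1}$ in the intersection (4). For $j<n$, multiply the divided difference of $b\mapsto\phi_b$ at $b_0,\dots,b_j$ by $j!(-\delta)^{-j}$. The resulting sequence lies in $V_s\cap V_{s'}$. By the mean value theorem for divided differences, it differs from $\zeta_j(t)=\sqrt\delta\,\phi^{(j)}(\delta t)$ by $O(\delta^{3/2})$ at $O(1/\delta)$ points, and by zero elsewhere. The difference is thus $O(\delta)$ in $\ell^2$.

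The Gram matrix of the $\zeta_j$ converges to that of $\phi,\dots,\phi^{(n-1)}$ in $L^2(\mathbb R)$. These functions are linearly independent, as their Fourier transforms show. Orthonormalizing the $\zeta_j$, and applying the same change of basis to their approximations, proves (5).

Write $I_s=I_{ss}$. With $f_s$ from Lemma 6 and $L\ge k_0+W$, define
$$T_{k_0+s}(v)=f_s(I^*Z^sv)\qquad(s\in[W]),$$
where prefixes are extended by zeros. Put $T_k=0$ at all other times. Since $\|I^*Z^s\|\le1$, this is a normalized problem on the unit ball of $V$.

Fix $D$. Suppose that, along a sequence $\delta\to0$, there are models with $D$ neurons and error at most $\epsilon$ at these $W$ times. It suffices to show that $D+1\ge c'W\epsilon^{-2}d^{-10}$. Indeed, for some small $\delta$ no model violating this inequality then exists, and (b) follows from $W\ge P^2/(48d)$.

*Step 3: each neuron has one visible direction.* By (3), the pre-activation of neuron $i$ at time $k_0+s$ is $\mu_i(Z^sv)+b_{is}$. The linear functional $\mu_i(z)=\sum_{t\le k_0}w_i(k_0-t)z(t)$ does not depend on $s$. Put
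$$\alpha_{is}=\|\mu_i|_{V_s}\|,\qquad u_{is}=\mu_i\circ I_s\in\mathbb R^n.$$
The map $I_s-I_{ss'}$ takes values in $V_s$, and $I_{s'}-I_{ss'}$ takes values in $V_{s'}$. So (5) gives
$$\|u_{is}-u_{is'}\|\le O(\delta)(\alpha_{is}+\alpha_{is'}).$$
Call $(i,s)$ *visible* if $\|u_{is}\|>\sqrt\delta\,\alpha_{is}$. If $(i,s)$ and $(i,s')$ are both visible, the right-hand side is $O(\sqrt\delta)(\|u_{is}\|+\|u_{is'}\|)$. The corresponding unit vectors $\hat u_{is}$ and $\hat u_{is'}$ then differ by $O(\sqrt\delta)$.

*Step 4: the other neurons can be made affine.* For each invisible $(i,s)$ with $\alpha_{is}>0$, the set
$$\{z\in V_s:|\mu_i(z)+b_{is}|\le\sqrt\delta\,\alpha_{is}\}$$
is a slab of width $2\sqrt\delta$. For small $\delta$, a comparison of volumes gives a point $z_s\in V_s$ of norm at most $\delta^{1/4}$ outside all these slabs.

For $y\in\mathbb B_{3/4}$, let $g_s^\delta(y)$ be the output at time $k_0+s$ on the input $Z^{-s}(z_s+I_sy)$. This input lies in $\mathcal V$ for small $\delta$, and $I^*(z_s+I_sy)=y+o(1)$. Hence $|g_s^\delta-f_s|\le\epsilon+o(1)$ uniformly on $\mathbb B_{3/4}$. No invisible neuron changes sign as $y$ varies, so
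$$g_s^\delta(y)=\ell_{0s}(y)+\sum_{i:\,(i,s)\text{ visible}}\mathbf 1[\langle\hat u_{is},y\rangle>t_{is}]\,\ell_{is}(y)$$
for some thresholds $t_{is}$ and affine functions $\ell_{is}$.

*Step 5: passing to the limit.* Take a subsequence on which the set of visible pairs is constant, the $\hat u_{is}$ converge, and $t_{is}\to t^*_{is}\in[-\infty,\infty]$. By Step 3, the limit $u_i$ of $\hat u_{is}$ does not depend on $s$.

Let $O_s$ be the interior of $\mathbb B_{3/4}$ with the limiting hyperplanes removed. Let $\mathcal L_s$ be the finite-dimensional space of functions on $O_s$ of the form
$$\ell_0+\sum_{i:\,(i,s)\text{ visible}}\mathbf 1[\langle u_i,\cdot\rangle>t^*_{is}]\,\ell_i,\qquad\ell_i\text{ affine}.$$
Replacing the half-spaces in $g_s^\delta$ by their limits gives a function $\tilde g_s^\delta\in\mathcal L_s$. On every compact subset of $O_s$, we have $\tilde g_s^\delta=g_s^\delta$ for all small $\delta$.

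Choose a compact set containing a ball in each of the finitely many cells of $O_s$. Elements of $\mathcal L_s$ are affine on each cell, so the supremum over this set is a norm on $\mathcal L_s$. The $\tilde g_s^\delta$ are bounded in this norm. A further subsequence therefore converges to some $g_s\in\mathcal L_s$, and $|g_s-f_s|\le\epsilon$ on $O_s$.

The functions $g_1,\dots,g_W$ share the directions $u_i$, so Lemma 6 gives $D+1\ge c'W\epsilon^{-2}d^{-10}$. ∎
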